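# Mirror Descent in Every Geometry: Coherence, a Potential, or a Limit Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for mirror descent that allow an arbitrary regularizer typically rest on one of two hypotheses: a Minty-type inequality, known as *coherence*, or the existence of a potential. We show that there is no third. Consider any smooth game with a regular, locally stable interior equilibrium. Optimistic mirror descent approaches the critical points of every parallel repetition of the game, for every choice of smooth regularizers, *if and only if* the game is coherent or has a potential, up to positive weights on the players. For saddle-point problems the second alternative disappears, which gives a converse to the convergence theorem of Mertikopoulos et al. (2018). If both conditions fail, suitable regularizers create an attracting limit cycle that traps vanilla, optimistic and stochastic mirror descent. We also determine which cycles occur: their empirical distributions are dense in the set of all distributions with zero linearized regret.

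## 1. Introduction

Much of the theory of adversarial training asks how far the guarantees for convex-concave problems can be pushed. Mertikopoulos et al. (2018) gave an influential answer. They showed that optimistic mirror descent (OMD) converges in *coherent* saddle-point problems, whose solutions satisfy a Minty variational inequality. Their hypothesis does not mention the geometry of the algorithm, so one condition serves all regularizers in all dimensions. Closely related conditions underlie the results of Dang and Lan (2015) and Mertikopoulos and Zhou (2019). The other familiar source of such guarantees is a potential function (Monderer and Shapley, 1996; Anagnostides et al., 2022).

Many further conditions have been proposed since. They include weak Minty inequalities (Diakonikolas et al., 2021), two-sided Polyak–Łojasiewicz inequalities (Yang et al., 2020) and hidden convexity (Vlatakis-Gkaragkounis et al., 2021). The accompanying theorems need a particular geometry or particular step-sizes. This leaves a basic question: is coherence merely convenient for the analysis, or is it where regularizer-independent convergence ends?

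Existing impossibility results do not settle the matter. They fix a class of dynamics and design a game that defeats it (Hart and Mas-Colell, 2003; Hsieh et al., 2021; Milionis et al., 2023). A converse theorem must instead start from an *arbitrary* incoherent game, and may design only the geometry.

We prove such a converse. Coherence is inherited by the *replicas* of a game, in which several copies are played side by side, so its guarantee automatically covers all of them. For games with a regular equilibrium, we show that this guarantee characterizes the weighted coherent and weighted potential games (Theorem 3.1). The result holds for any number of players, each using their own regularizer and their own gradients. For saddle-point problems with a joint regularizer, it singles out exactly the original notion of coherence (Corollary 3.2).

Our second result describes what happens otherwise. Every periodic orbit of the mirror dynamics has zero linearized regret. We show that this is the only restriction: every distribution with that property is approximated by the empirical distribution of an *attracting* cycle (Theorem 4.2). In particular, the players can be held for a fixed fraction of the time near any prescribed action profile.

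The closest antecedents that we know come from matrix theory and control. Ostrowski and Schneider (1962) characterized the matrices that remain semistable under every positive definite preconditioner. Khong and van der Schaft (2018) proved converse passivity theorems, in which the adversary may choose an arbitrary passive system. Kharitenko and Scherer (2024) showed that a multiplier test for *linear* plants becomes exact when the plant is replicated, and replication plays a similar role here for nonlinear fields. The use of convex interpolation to produce bad trajectories appears in Bolte and Pauwels (2022) and Goujaud et al. (2023). In game theory, Monnot and Piliouras (2017) reach any coarse correlated equilibrium with purpose-built no-regret algorithms, and Anagnostides et al. (2025) exploit the duality between Minty solutions and distributions of negative regret. Here the algorithm is prescribed, and the cycle must be stable.

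## 2. Problem setup and preliminaries

### 2.1. Saddle-point problems and games

Each player $i=1,\dots,N$ chooses an action in a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior. We write $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$, and $\mathcal X^\circ$ for its interior. A *game* is a field $g=(g_1,\dots,g_N)$ that is $C^\infty$ on a neighborhood of $\mathcal X$. Usually $g_i$ is the gradient of player $i$'s loss in their own action, but we do not require this. A point $x\in\mathcal X$ is *critical* if $\langle g(x),p-x\rangle\ge0$ for all $p\in\mathcal X$.

The main example is the saddle-point problem
$$
\min_{x_1\in\mathcal X_1}\max_{x_2\in\mathcal X_2}f(x_1,x_2),\qquad g=(\nabla_1f,-\nabla_2f).\tag{SP}
$$
It can be treated with $N=2$. It can also be treated as a single block, $N=1$, which allows a joint regularizer as in Mertikopoulos et al. (2018).

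**Definition 2.1.** A point $x^*\in\mathcal X^\circ$ with $g(x^*)=0$ is a *regular equilibrium* if the Jacobian $A=Dg(x^*)$, with blocks $A_{ij}=D_jg_i(x^*)$, satisfies:

- **(R1)** $A_{ii}+A_{ii}^\top\succ0$ for every $i$.
- **(R2)** All eigenvalues of $A$ have positive real part.
- **(R3)** The directed graph with an arc $j\to i$ whenever $A_{ij}\ne0$ is strongly connected.

Thus each player meets a second-order condition, gradient play converges locally, and no proper group of players is insensitive to the others. For (SP), with either $N=1$ or $N=2$, all three conditions hold if
$$
\nabla^2_{11}f(x^*)\succ0,\qquad\nabla^2_{22}f(x^*)\prec0,\qquad\nabla^2_{12}f(x^*)\neq0.\tag{2.1}
$$

### 2.2. Coherence and potentials

Players with separate regularizers can rescale their losses independently. We therefore allow weights, as in Rosen (1965).

**Definition 2.2.** The game is *weighted coherent* if there are $\lambda_1,\dots,\lambda_N>0$ and $p\in\mathcal X$ such that
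$$
\sum_i\lambda_i\langle g_i(x),x_i-p_i\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{VI}
$$
It is *weighted potential* if $(\lambda_1g_1,\dots,\lambda_Ng_N)$ is a gradient on $\mathcal X$ for some $\lambda_1,\dots,\lambda_N>0$.

Let $\Lambda$ be the matrix that multiplies the $i$-th block by $\lambda_i$. If $x^*$ is regular and (VI) holds, its left-hand side is minimized at $x^*$. Hence $A^\top\Lambda(x^*-p)=0$, and so $p=x^*$.

### 2.3. Replicas

In the *$m$-fold replica* of the game, player $i$ chooses $(x_i^1,\dots,x_i^m)\in\mathcal X_i^m$, and the field is
$$
G(x^1,\dots,x^m)=(g(x^1),\dots,g(x^m)).
$$
Subscripts refer to players and superscripts to copies. The replica of (SP) is the saddle-point problem with objective $\sum_kf(x_1^k,x_2^k)$. Both properties in Definition 2.2 pass to replicas by summation.

## 3. Optimistic mirror descent

### 3.1. The method

In the $m$-fold replica, player $i$ selects a *smooth distance-generating function* (DGF). By this we mean a function $h_i\in C^\infty(\mathbb R^{md_i})$ whose Hessian lies between two positive multiples of the identity. It may couple that player's copies, but it does not involve the other players. With $h=\sum_ih_i$, set
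$$
D(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle,\qquad
P_x(y)=\operatorname*{arg\,min}_{p\in\mathcal X^m}\{\langle y,x-p\rangle+D(p,x)\}.
$$
Vanilla mirror descent (MD) is the recursion $X_{n+1}=P_{X_n}(-\gamma_nG(X_n))$. Its optimistic version, the mirror-prox method of Nemirovski (2004), is
$$
X_{n+1/2}=P_{X_n}(-\gamma_nG(X_n)),\qquad X_{n+1}=P_{X_n}(-\gamma_nG(X_{n+1/2})).\tag{OMD}
$$
Restricting to smooth DGFs strengthens our negative results. It also keeps the positive ones clear of the boundary difficulties of steep regularizers discussed by Orabona (2026).

### 3.2. Convergence analysis

Our main result is the following.

**Theorem 3.1.** *Suppose that the game has a regular equilibrium. The following are equivalent.*

*a) The game is weighted coherent or weighted potential.*

*b) For every replica, all smooth DGFs, every sufficiently small constant step-size and every initialization, all cluster points of (OMD) are critical.*

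*c) For every replica and all smooth DGFs, there are arbitrarily small constant step-sizes for which (OMD) has a critical cluster point from a dense set of initializations.*

The implication (a) ⇒ (b) follows from standard estimates, and (b) ⇒ (c) is trivial. The new statement is (c) ⇒ (a).

**Corollary 3.2.** *Suppose that (SP) has an interior saddle point satisfying (2.1). With joint DGFs, property (b) holds if and only if (SP) is coherent in the sense of Mertikopoulos et al. (2018), that is, its saddle points are exactly the solutions of (VI) with unit weights. With one DGF per player, (b) holds if and only if (SP) is weighted coherent.*

**Corollary 3.3.** *Let $\mathcal G$ be a class of games that is closed under replication. Suppose that, throughout $\mathcal G$, (OMD) approaches the critical set for all smooth DGFs and all sufficiently small constant step-sizes. Then every member of $\mathcal G$ with a regular equilibrium is weighted coherent or weighted potential.*

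**Example 3.1 (hidden convexity).** On $[-1,1]^2$, let
$$
f(x_1,x_2)=ux_2+\tfrac1{20}(u^2-x_2^2),\qquad u=u(x_1)=x_1+x_1^3.
$$
This problem is strongly convex-concave in $(u,x_2)$. Its only critical point is the origin, which satisfies (2.1). The vector $(x_1g_1,x_2g_2)$ equals $(-3.2,\,2.1)$ at $(1,-1)$, and $s^2(1.1,\,-0.9)+O(s^4)$ at $(s,s)$. Thus (VI) would require $9/11\le\lambda_1/\lambda_2\le21/32$, which is impossible. By Theorem 3.1, (OMD) fails on an open set of initializations in some replica, even with one DGF per player.

Replication is needed to obtain a cycle here. For $m=1$, the dynamics $h_i''(x_i)\dot x_i=-g_i(x)$ satisfy
$$
\frac d{dt}\Big[\int_0^{x_1}\frac{u(s)h_1''(s)}{u'(s)}\,ds+\int_0^{x_2}s\,h_2''(s)\,ds\Big]=-\frac{u^2+x_2^2}{10},
$$
so they have no cycle for any $h_1,h_2$.

## 4. Limit cycles

### 4.1. The dynamics

In the interior, (MD) and (OMD) both discretize the *mirror flow*
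$$
\frac d{dt}\nabla h(X(t))=-G(X(t)).\tag{MF}
$$
A *stable cycle* is a nonconstant periodic orbit of (MF) in $(\mathcal X^\circ)^m$ whose nontrivial Floquet multipliers all have modulus less than $1$. It is orbitally asymptotically stable, and it lies at positive distance from the critical set.

**Proposition 4.1.** *Let $O$ be a neighborhood of a stable cycle. There are an open neighborhood $U$ of the cycle and $\gamma_0>0$ such that (MD) and (OMD), started in $U$ with $\sup_n\gamma_n\le\gamma_0$, never leave $O$. With conditionally unbiased gradients of bounded conditional second moment, the same holds with probability at least $1-C\sum_n\gamma_n^2$, where $C$ does not depend on the step-sizes.*

### 4.2. Which cycles occur

The *empirical distribution* of a cycle is the law of $X^k(t)$ for a uniformly random copy $k$ and time $t$. Let $\mathcal N$ be the set of probability measures $\mu$ on $\mathcal X$ with zero linearized regret:
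$$
\int\langle g_i(x),x_i-p_i\rangle\,d\mu(x)=0\quad\text{for all }i\text{ and all }p_i\in\mathcal X_i.
$$
This set is weakly closed and contains $\delta_{x^*}$.

Along (MF), the variable $Y_i=\nabla h_i(X_i)$ satisfies $\dot Y_i=-G_i$ and $\frac d{dt}h_i^*(Y_i)=-\langle G_i,X_i\rangle$, where $h_i^*$ is the convex conjugate. Integrating over a period shows that the empirical distribution of every cycle lies in $\mathcal N$. Conversely:

**Theorem 4.2.** *Suppose that the game has a regular equilibrium and is neither weighted coherent nor weighted potential. Then the empirical distributions of stable cycles, over all replicas and smooth DGFs, are weakly dense in $\mathcal N$. The approximating cycles can be chosen to pass through the minimizer of $h$ and to give every copy the same distribution.*

**Corollary 4.3.** *Under the same assumptions, there is $\alpha>0$ with the following property. For every $x\in\mathcal X$ and every neighborhood of $x$, some stable cycle keeps each copy in that neighborhood for at least a fraction $\alpha$ of the time.*

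The proof has three parts. First, we construct a closed curve along which each player's actions and accumulated gradients fit a strictly convex function (Appendix B). Incoherence lets us cancel all dissipation along this curve, and the absence of a potential supplies the circulation that makes the fit strict. Second, we interpolate the curve by smooth DGFs with prescribed Hessians (Appendix C). Third, we treat these Hessians as feedback gains and choose them so that the curve attracts (Appendix D).

## 5. Conclusions

For games with a regular equilibrium, coherence and potentials account for all convergence guarantees of (OMD) that survive both replication and a change of regularizer. A theory for a larger class that is closed under replication must restrict the geometry, exclude small steps, or change the algorithm.

Our construction gives no useful bound on the number of copies, and its regularizers depend on the game. It does not cover games without a regular interior equilibrium, such as mixed extensions of finite games. These cases, and a characterization for each fixed number of copies, remain open.

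## Appendix A. Convergence and trapping

**Proof of Theorem 3.1, (a) ⇒ (b).** Replacing $(h_i,g_i)$ by $(\lambda_ih_i,\lambda_ig_i)$ leaves the iterates unchanged, so assume unit weights. Let $h$ be $K$-strongly convex, let $G$ be $L$-Lipschitz, and take $\gamma\le K/(4L)$. Proposition B.4 of Mertikopoulos et al. (2018) states that $P_x$ is $(1/K)$-Lipschitz and that, for $x_j^+=P_x(y_j)$ and feasible $p$,
$$
D(p,x_2^+)\le D(p,x)+\langle y_2,x_1^+-p\rangle+\tfrac1{2K}\|y_2-y_1\|^2-\tfrac K2\|x_1^+-x\|^2 .
$$
Put $\delta_n=X_{n+1/2}-X_n$ and $\delta_n'=X_{n+1}-X_n$. If $p$ solves (VI) for the replica, this gives
$$
D(p,X_{n+1})\le D(p,X_n)-\tfrac K4\|\delta_n\|^2 .
$$

Suppose instead that $G=\nabla\Phi$. We have $\|\delta_n'-\delta_n\|\le\frac14\|\delta_n\|$, so $\|\delta_n\|\le\frac43\|\delta_n'\|$. Optimality of the second prox step gives $\gamma\langle G(X_{n+1/2}),\delta_n'\rangle\le-K\|\delta_n'\|^2$. Hence
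$$
\Phi(X_{n+1})-\Phi(X_n)\le\big(-4+\tfrac43+\tfrac12\big)L\|\delta_n'\|^2 .
$$

In both cases $\delta_n\to0$. For every feasible $p$, the first prox step satisfies
$$
\langle\nabla h(X_{n+1/2})-\nabla h(X_n)+\gamma G(X_n),\,p-X_{n+1/2}\rangle\ge0 .
$$
Passing to the limit along a convergent subsequence shows that every cluster point is critical. ∎

**Proof of Proposition 4.1.** In the variable $y=\nabla h(x)$, the flow is $\dot y=F(y):=-G(\nabla h^*(y))$. A compact asymptotically stable set has a smooth local Lyapunov function $V$, which vanishes on the set and satisfies $V>0$ and $\langle\nabla V,F\rangle<0$ off it (Wilson, 1969). Choose $a>0$ so that $\{V\le a\}$ is compact and $\nabla h^*$ maps a neighborhood of it into $O\cap(\mathcal X^\circ)^m$.

For small $\varepsilon_0$ and $\gamma_0$, this sublevel set is preserved by every step
$$
y\mapsto y+\gamma(F(y)+e),\qquad\gamma\le\gamma_0,\quad\|e\|\le\varepsilon_0 .
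$$
Indeed, such a step decreases $V$ when $a/2\le V\le a$, and it cannot cross from $V<a/2$ to $V>a$. The exact algorithms take steps of this form with $e=O(\gamma_n)$, and no constraint binds at the new iterate. So we may take $U=\nabla h^*(\{V<a\})$.

In the stochastic case, let $\hat G_n$ be the gradient estimate used in the $n$-th full step, and put $\Xi_n=\sum_{j<n}\gamma_j(\hat G_j-G(X_j))$. Each summand is a martingale difference with second moment $O(\gamma_j^2)$, plus a term of expected norm $O(\gamma_j^2)$. For fixed $\varepsilon>0$, the inequalities of Doob and Markov give $\sup_n\|\Xi_n\|\le\varepsilon$ with probability at least $1-C\sum_n\gamma_n^2$.

On this event, $Z_n=\nabla h(X_n)+\Xi_n$ satisfies $Z_{n+1}=Z_n+\gamma_nF(Z_n-\Xi_n)$ as long as no constraint binds. For small $\varepsilon$, induction shows that $V(Z_n)\le a$ and $X_n\in O\cap(\mathcal X^\circ)^m$ for all $n$. ∎

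**Proof of Theorem 3.1, (c) ⇒ (a).** If (a) fails, Theorem 4.2 provides a stable cycle. Apply Proposition 4.1 to a compact neighborhood of the cycle containing no critical point. Then (c) fails. ∎

**Proof of Corollaries 3.2 and 3.3.** Under (2.1) we have $A_{12}=-A_{21}^\top\ne0$, so no positive weights make $\Lambda A$ symmetric. This excludes a weighted potential.

If (SP) is coherent, $x^*$ solves (VI) with unit weights. Conversely, suppose that this inequality has a solution. By Section 2.2, its only solution is $x^*$. Then $f(\cdot,x_2^*)$ is nondecreasing along rays from $x_1^*$, and initially strictly increasing, so $x_1^*$ is its only minimizer. The same argument applies to the maximizer. Since saddle points are interchangeable, $x^*$ is the only saddle point, and (SP) is coherent.

Both corollaries now follow from Theorem 3.1. ∎

## Appendix B. Construction of the closed curve

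From now on we assume the hypotheses of Theorem 4.2 and translate so that $x^*=0$. Define vectors in $\mathbb R^N$ by
$$
R_i(x)=\langle g_i(x),x_i\rangle,\qquad Q^x_i(v,v')=\langle v_i,(Dg(x)v')_i\rangle .
$$
Then $\mu\in\mathcal N$ if and only if $\int(g,R)\,d\mu=0$.

A set *positively spans* a finite-dimensional space if its nonnegative combinations fill the space. Equivalently, it lies in no closed half-space bounded by a hyperplane through the origin. Such a set has a finite positively spanning subset, which remains so under small perturbations. Every vector $y$ is a nonnegative combination of that subset with total weight $O(\|y\|)$. We use this repeatedly to correct small errors in linear constraints.

**Lemma B.1.**

*a) The vectors $(g(x),R(x))$, $x\in\mathcal X^\circ$, positively span $\mathbb R^{d+N}$.*

*b) The vectors $Q^x(v,v)$, $x\in\mathcal X^\circ$, $v\in\mathbb R^d$, positively span $\mathbb R^N$.*

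*c) There are finitely many $a_l\in\mathcal X^\circ$ and $v_l,v_l'\in\mathbb R^d$, $l\ge1$, such that all entries of*
$$
\kappa=\sum_l\big[Q^{a_l}(v_l,v_l')-Q^{a_l}(v_l',v_l)\big]
$$
*are positive.*

*Proof.* Condition (R3) has the following consequence.

$(*)$ If $0\ne\lambda\ge0$, and $\lambda_iA_{ij}=0$ for all $i$ whenever $\lambda_j=0$, then all $\lambda_i$ are positive.

For (a), suppose that $\langle p,g(x)\rangle+\langle\lambda,R(x)\rangle\ge0$ on $\mathcal X^\circ$, with $(p,\lambda)\ne0$. This function is minimized at $0$. Its gradient there is $A^\top p$, so $p=0$. Its Hessian there is then $\Lambda A+A^\top\Lambda\succeq0$, and (R1) gives $\lambda\ge0$. If $\lambda_j=0$, the $j$-th diagonal block vanishes, and hence so do the blocks $\lambda_iA_{ij}$. By $(*)$, the game is weighted coherent, a contradiction.

Part (b) follows from (a) and the identity $R(x)=\int_0^1Q^{tx}(x,x)\,dt$.

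The finite sums in (c) form a linear subspace of $\mathbb R^N$. If it contains no strictly positive vector, Gordan's alternative gives a nonzero $\lambda\ge0$ orthogonal to it. Then $\Lambda Dg(x)$ is symmetric for every $x\in\mathcal X^\circ$. In particular $\lambda_iA_{ij}=\lambda_jA_{ji}^\top$, so all weights are positive by $(*)$. Since $\mathcal X$ is convex, $\Lambda g$ is a gradient, again a contradiction. ∎

Call a $T$-periodic $C^1$ function $C\colon\mathbb R\to\mathbb R^N$ *good* if, for every $i$,
$$
C_i(0)=0,\qquad\int_0^TC_i=0,\qquad C_i'(0)>0,\qquad\int_0^uC_i>0\quad(0<u<T).
$$
Among functions satisfying the two equalities, this property is open in the $C^1$ topology.

**Lemma B.2.** *Let $\mu\in\mathcal N$. There is a random smooth $2\pi$-periodic loop $\omega$ in $\mathcal X^\circ$, drawn from a finite set of loops, with the following properties. For an independent uniform phase $\theta$, the law of $\omega(\theta)$ is arbitrarily close to $\mu$, we have $\mathbb E\,g(\omega(\theta))=0$, and the function*
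$$
C_i(u)=\mathbb E\langle g_i(\omega(\theta+u)),\omega_i(\theta)\rangle
$$
*is good.*

*Proof.* Associate to each deterministic loop the pair $(\mathbb E\,g(\omega(\theta)),C)$. Let $\mathcal K\subset\mathbb R^d\times C^1$ be the convex cone generated by these pairs. Constant loops and Lemma B.1(a) show that $\mathcal K$ contains every pair whose second entry is constant.

Now take $\omega=a+rz$, where $z(t)=v\cos t+v'\sin t$ and $r$ is small. The term $\mathbb E\langle g_i(\omega(\theta+u)),a_i\rangle$ does not depend on $u$. Expanding the remaining term gives, in $C^1$,
$$
C(u)=\text{const}+\tfrac{r^2}2\big[Q^a(v,v)+Q^a(v',v')\big]\cos u+\tfrac{r^2}2\big[Q^a(v,v')-Q^a(v',v)\big]\sin u+O(r^3).
$$
Cancel the constants and divide by $r^2$. Taking $v'=0$ and using Lemma B.1(b), we find $(0,y\cos)\in\overline{\mathcal K}$ for all $y\in\mathbb R^N$. Lemma B.1(c) then gives $(0,\kappa\sin)\in\overline{\mathcal K}$.

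The map $\mathcal L(p,C)=(p,C(0),\int_0^{2\pi}C)$ sends $\overline{\mathcal K}$ onto $\mathbb R^{d+2N}$. Hence $\mathcal L(\mathcal K)$ is a dense convex cone, and so it is the whole space. We may therefore approximate $(0,\kappa\sin)$ within $\mathcal K$ and make a small correction to land in $\ker\mathcal L$. Since $\kappa\sin$ is good, so is the resulting function. Normalizing the weights gives a random loop $\omega_0$ with all the required properties except closeness to $\mu$.

Finally, approximate $\mu$ by a finitely supported probability measure $\mu'$ on $\mathcal X^\circ$. By Lemma B.1(a), we can correct it so that $\int(g,R)\,d\mu'=0$. Let $\omega=\omega_0$ with small probability $\varepsilon>0$, and otherwise let $\omega$ be a constant loop drawn from $\mu'$. This only multiplies $C$ by $\varepsilon$. ∎

These loops have mean gradient zero only collectively, whereas in a cycle each copy must have mean gradient zero. To arrange this, we cut the loops into pieces and let every copy run through all the pieces.

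A *pulse* is a smooth map $w\colon\mathbb R\to\mathcal X^\circ$ with compact support in $(0,1)$. Set
$$
b(w)=\int(g,R)(w(t))\,dt,\qquad c[w,w']_i(u)=\int\langle g_i(w(t+u)),w_i'(t)\rangle\,dt,
$$
where $w'$ denotes a second pulse. Since $g(0)=0$, the function $c[w,w']$ is supported in $(-1,1)$. For a random pulse $w$ and an independent copy $w'$, define
$$
c=\mathbb E\,c[w,w],\qquad\bar c=\mathbb E\,c[w,w'],\qquad\tilde c=\sum_{j\in\mathbb Z}\bar c(\cdot-j),\qquad\hat c=c-\bar c+\tilde c .
$$
Call the random pulse *admissible* if $\mathbb E\,b(w)=0$ and, for every $i$,
$$
\hat c_i'(0)>0,\qquad\int_0^u\hat c_i>0\quad(0<|u|\le1),\qquad\int_0^{\pm1}\hat c_i>\|\tilde c_i\|_\infty .\tag{B.1}
$$
The constraint $\mathbb E\,b(w)=0$ implies $\hat c(0)=c(0)=0$. Subject to it, (B.1) is open under $C^1$ perturbations of $(c,\bar c)$.

**Lemma B.3.** *There is an admissible random pulse, drawn from a finite set with rational probabilities, such that the law of $w(t)$ for uniform $t\in[0,1]$ is arbitrarily close to $\mu$. Its support can be made to contain arbitrarily good $C^1$ approximations of any finite list of pulses.*

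*Proof.* Take $\omega,\theta,C$ from Lemma B.2. Let $\Omega$ be large and set $\delta=\Omega^{-3}$. Choose a smooth $\chi\colon\mathbb R\to[0,1]$ supported in $(0,1)$, equal to $1$ on $[\delta,1-\delta]$, with $\int|\chi'|=2$. Put
$$
w(t)=\chi(t)\,\omega(\Omega t+\theta).
$$
All constants below are independent of $\Omega$.

Outside a set of times of measure $O(\delta)$, both $\chi(t)$ and $\chi(t+u)$ lie in $\{0,1\}$. Moreover, $c_i'(u)=-\int\mathbb E\langle g_i(w(t+u)),\dot w_i(t)\rangle\,dt$, and the part of this integral involving $\chi'$ is $O(1)$. Thus, for $|u|\le1$,
$$
c(u)=(1-|u|)\,C(\Omega u)+O(\delta),\qquad c'(u)=\Omega(1-|u|)\,C'(\Omega u)+O(1).\tag{B.2}
$$
The function $\mathbb E\,g(w(t))$ is bounded and has $L^1$ norm $O(\delta)$, while $\mathbb E\,w(t)$ has total variation $O(1)$. Hence
$$
\bar c=O(\delta),\qquad\bar c\,'=O(1).\tag{B.3}
$$
Since $C(0)=0$, we also have $\mathbb E\,b(w)=O(\delta)$.

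By Lemma B.1(a), the vectors $b(w)$ of nearly rectangular pulses positively span $\mathbb R^{d+N}$. Fix a finite family with this property, independently of $\Omega$, and adjoin the prescribed pulses. Some combination of these vectors with strictly positive coefficients vanishes, because the negative of each is a nonnegative combination of the family. We can therefore mix in all these pulses, with positive weights of total size $O(\delta)$, so that $\mathbb E\,b(w)=0$. The bounds (B.2) and (B.3) persist. In particular, (B.2) also holds for $\hat c$.

Choose $a\in(0,1)$ such that every $C_i'$ is positive on $[-a,a]$. For large $\Omega$, we then have $\hat c_i'>0$ on $|u|\le a/\Omega$. As $\hat c(0)=0$, this proves the first two inequalities of (B.1) in that range.

For $a/\Omega\le|u|\le1$, use the nonnegative periodic primitive $\Psi_i(s)=\int_0^sC_i$. Integration by parts gives
$$
\int_0^u(1-|s|)\,C_i(\Omega s)\,ds=\frac1\Omega\Big[(1-|u|)\Psi_i(\Omega u)+\Big|\int_0^u\Psi_i(\Omega s)\,ds\Big|\Big]\ge\frac{c_0}{\Omega^2}
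$$
for some $c_0>0$. This dominates the $O(\Omega^{-3})$ errors and $\|\tilde c_i\|_\infty$. Thus (B.1) holds for large $\Omega$, which we now fix.

Replace the uniform phase by a fine grid and correct $\mathbb E\,b(w)$ again. This gives finitely many pulses $w_k$ with probabilities $\alpha_k>0$. Choose nearby rational probabilities $\alpha_k'$, and replace $w_k(t)$ by $w_k(t\alpha_k'/\alpha_k)$. The dilation multiplies $b(w_k)$ by $\alpha_k/\alpha_k'$, so $\mathbb E\,b(w)$ is still exactly zero. The remaining properties follow by openness. ∎

**Proposition B.4.** *Let $\mu\in\mathcal N$, and fix a finite list of position–velocity pairs in $\mathcal X^\circ\times\mathbb R^d$. There are $m$, $T\ge9$ and a smooth $T$-periodic curve $X$ in $(\mathcal X^\circ)^m$ with the following properties.*

*a) The curve $Y(t)=-\int_0^tG(X)$ is $T$-periodic, and $\int_0^T\langle X_i,\dot Y_i\rangle=0$ for every $i$.*

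*b) For every $i$, we have $\langle\dot X_i,\dot Y_i\rangle>0$ and*
$$
\Delta_i(s,t):=\int_s^t\langle\dot Y_i(\tau),X_i(\tau)-X_i(s)\rangle\,d\tau>0\quad\text{for }s\not\equiv t\pmod T.
$$

*c) All copies have the same empirical distribution, which is arbitrarily close to $\mu$. Each copy visits $0$ in every closed time interval of length $1$.*

*d) At every time, the listed pairs are approximated within any preassigned tolerance by the pairs $(X^k,\dot X^k)$ of distinct copies.*

*Proof.* For each listed pair, choose a pulse passing through that position with that velocity, and apply Lemma B.3. Write the resulting law as the uniform distribution on a list $w_1,\dots,w_T$. By repeating the list, we can make $T$ arbitrarily large.

For a permutation $\sigma$, let $W_\sigma$ be the $T$-periodic loop that runs through $w_{\sigma(1)},\dots,w_{\sigma(T)}$ in consecutive unit intervals. Every such loop satisfies
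$$
\int_0^T(g,R)(W_\sigma(t))\,dt=0 .\tag{B.4}
$$
For uniform $\sigma$ and $t$, put $C^T_i(u)=\mathbb E\langle g_i(W_\sigma(t+u)),W_{\sigma,i}(t)\rangle$. The average of $c[w_k,w_l]$ over $k\ne l$ is $e=(T\bar c-c)/(T-1)$. Therefore
$$
C^T(u)=\sum_{j\in T\mathbb Z}c(u-j)+\sum_{j\in\mathbb Z\setminus T\mathbb Z}e(u-j).
$$

We claim that $C^T$ is good for large $T$. The two equalities follow from (B.4), so the primitive $\Psi^T(u)=\int_0^uC^T$ is $T$-periodic. On $[-1,1]$ we have $C^T\to\hat c$ in $C^1$, which gives the required inequalities there. On $[1,T-1]$, the function $C^T$ agrees with the $1$-periodic function $\tilde e=\sum_je(\cdot-j)$, and $\tilde e\to\tilde c$ uniformly. The values of $\Psi_i^T$ at $1,\dots,T-1$ thus form an arithmetic progression. So on $[1,T-1]$,
$$
\Psi_i^T\ge\min\{\Psi_i^T(1),\Psi_i^T(-1)\}-\|\tilde e_i\|_\infty>0
$$
by (B.1). This proves the claim. Fix such a $T$.

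Now take $m=T!\,J$ copies, given by $X^{\sigma,j}(t)=W_\sigma(t+jT/J)$ for $0\le j<J$. Properties (a) and (c) are immediate, and (d) holds for large $J$.

By (a), $\Delta_i$ is periodic in each variable. Both $\Delta_i$ and $\partial_t\Delta_i$ vanish on the diagonal, where $\partial_t^2\Delta_i=\langle\dot X_i,\dot Y_i\rangle$. Convergence of Riemann sums gives $\Delta_i(s,t)/m\to\Psi_i^T(t-s)$ in $C^2$ as $J\to\infty$. Since $C^T$ is good, (b) holds for large $J$. ∎

## Appendix C. Interpolation by a distance-generating function

The next lemma combines the tangent-plane construction of Rockafellar (1966) with a smoothing argument as in Ghomi (2002).

**Lemma C.1.** *Let $X,Y$ satisfy Proposition B.4(a,b). Let $S_i(t)$ be smooth, $T$-periodic, symmetric and positive definite, with $S_i\dot Y_i=\dot X_i$. Then there is a smooth DGF $h_i$ such that*
$$
\nabla h_i(X_i(t))=Y_i(t),\qquad\nabla^2h_i^*(Y_i(t))=S_i(t).
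$$

*Proof.* Drop the index $i$. We have $\dot Y\ne0$ and
$$
\Delta(s,t)+\Delta(t,s)=\langle X(t)-X(s),Y(t)-Y(s)\rangle,
$$
so $Y$ is an embedded closed curve. The function $\psi(t)=\int_0^t\langle X,\dot Y\rangle$ is periodic. On a tubular neighborhood of the curve, define
$$
F(Y(t)+\nu)=\psi(t)+\langle X(t),\nu\rangle+\tfrac12\langle\nu,S(t)\nu\rangle,\qquad\nu\perp\dot Y(t).
$$
Then $\nabla F(Y)=X$, and hence $\nabla^2F(Y)\dot Y=\dot X=S\dot Y$. The two quadratic forms also agree on normal vectors, so $\nabla^2F(Y)=S$.

For a sufficiently thin compact tube $U$ and some $\beta>0$,
$$
F(y')-F(y)-\langle\nabla F(y),y'-y\rangle\ge\beta\|y'-y\|^2\qquad(y,y'\in U).
$$
For nearby points this follows from $S\succ0$. For the remaining pairs it follows by compactness, because the left-hand side equals $\Delta(s,t)$ at $(y,y')=(Y(s),Y(t))$.

Put $F_0=F-\frac\beta2\|\cdot\|^2$. Let $\bar F$ be the maximum of the tangent planes of $F_0$ at points of $U$. This function is convex, globally Lipschitz, and equal to $F_0$ on $U$. Its mollification $\bar F_\varepsilon$ is convex with bounded Hessian.

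Choose a smooth cutoff $\zeta$ supported in the interior of $U$ and equal to $1$ near the curve. Set
$$
H=\zeta F_0+(1-\zeta)\bar F_\varepsilon+\tfrac\beta2\|\cdot\|^2 .
$$
Near the support of $\zeta$, we have $\bar F_\varepsilon\to F_0$ in $C^2$ and $\nabla^2F_0\succeq\beta I$. For small $\varepsilon$, the Hessian of $H$ is therefore bounded and at least $\beta I$ everywhere. Since $H=F$ near the curve, $h=H^*$ has the required properties. ∎

## Appendix D. Stabilization of the cycle

Since $A$ is invertible, there is a point $a_0$ near $0$ with $Dg(a_0)$ invertible and $g_i(a_0)\ne0$ for all $i$. We apply Proposition B.4 to the following pairs:

- $(a_0,0)$;
- $(a_l,0)$, for the points $a_l$ of Lemma B.1(c);
- $(0,v)$, for every coordinate vector $v\in\mathbb R^d$.

The tolerances needed below depend only on the game.

Write $B(t)=DG(X(t))$. Call $S=\bigoplus_iS_i$ a *gain* if its blocks satisfy the hypotheses of Lemma C.1. Every gain makes $X$ a periodic orbit of (MF) for suitable DGFs. In dual variables, the linearized equation along this orbit is
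$$
\dot\eta=-B(t)S(t)\eta,\qquad\eta\in\mathcal V=\mathbb R^{md}.\tag{D.1}
$$
It always has the solution $\dot Y$.

Let $E_i(t)$ be the orthogonal complement of $\dot Y_i(t)$ within player $i$'s coordinates, and let $\Pi_i(t)$ be the projection onto it. One gain is
$$
S_i^0=\frac{\dot X_i\dot X_i^\top}{\langle\dot X_i,\dot Y_i\rangle}+\Pi_i .
$$
Let $U(t,s)$ be the corresponding propagator of (D.1).

### D.1. Observing and correcting a perturbation

**Lemma D.1.** *Let $I$ be a closed interval of length $1$.*

*a) If $U(t,0)\eta\perp E_i(t)$ for all $i$ and $t\in I$, then $\eta$ is a multiple of $\dot Y(0)$.*

*b) The vectors $U(T,t)B(t)p$, with $t\in I$ and $p\in\bigcup_iE_i(t)$, span $\mathcal V$.*

*Proof.* In (a), the solution has blocks $\theta_i(t)\dot Y_i(t)$ on $I$. Substitute this into (D.1) and use $\ddot Y=-B\dot X$. For the position and velocity $(x,v)$ of each copy, we obtain
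$$
\dot\theta_i\,g_i(x)+\sum_j(\theta_i-\theta_j)D_jg_i(x)v_j=0 .
$$
At $(a_0,0)$, these equations force $\dot\theta=0$. At the pairs $(0,v)$, they force all $\theta_i$ to be equal, by (R3). Thus the listed pairs give an injective linear system in $\dot\theta$ and in $\theta$ modulo $(1,\dots,1)$. Injectivity persists for nearby pairs, so Proposition B.4(d) proves (a).

For (b), suppose that $z$ is orthogonal to all the stated vectors, and put $\xi(t)=U(T,t)^\top z$. On $I$ we have $(B^\top\xi)_i=\beta_i(t)\dot Y_i$ for some scalars $\beta_i$. Since $\dot\xi=S^0B^\top\xi$, it follows that $\dot\xi_i=\beta_i\dot X_i$. Let $\beta$ act blockwise. Each copy then satisfies
$$
Dg(x)^\top\xi^k+\beta g(x)=0,\qquad\dot\xi^k=\beta v .
$$
Where $Dg(x)$ is invertible, we differentiate the first identity and eliminate $\xi^k$:
$$
\dot\beta\,g(x)+\big(Dg(x)^\top\beta+\beta Dg(x)\big)v-(D^2g(x)[v])^\top Dg(x)^{-\top}\beta g(x)=0 .
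$$
At $(a_0,0)$, this forces $\dot\beta=0$. At the pairs $(0,v)$, it forces $A^\top\beta+\beta A=0$, and hence $\beta=0$ by (R1). Injectivity again persists for nearby pairs.

So $\beta\equiv0$ on $I$. Therefore $\xi$ is constant there and $B^\top\xi=0$. Each copy visits $0$ during $I$, and $A$ is invertible, so $\xi=0$ and $z=0$. ∎

By (a), the functionals $\eta\mapsto\langle p,U(s,0)\eta\rangle$, with $s\in[3,4]$ and $p\in\bigcup_iE_i(s)$, span the annihilator of $\dot Y(0)$. By (b), their products with the vectors from $[5,6]$ span all linear maps that vanish on $\dot Y(0)$. We can therefore choose
$$
s_r\in[3,4],\quad t_r\in[5,6],\quad p_r\in E_{i_r}(s_r),\quad p_r'\in E_{j_r}(t_r)\qquad(r=1,\dots,\rho)
$$
such that
$$
M_0=U(T,0)+\sum_{r=1}^\rho U(T,t_r)B(t_r)\,p_r'\,p_r^\top\,U(s_r,0)\tag{D.2}
$$
is a rank-one projection onto $\mathbb R\dot Y(0)$.

This feedback would stabilize the orbit. However, it uses memory and passes information between players, whereas a gain is instantaneous, positive definite and block diagonal. We implement it with additional copies.

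### D.2. Implementing the feedback

Replace $X$ by $1+3\rho$ identical duplicates of itself. Proposition B.4(a–c) still holds. An orthogonal change of basis in the duplicate index identifies the new state space with $\mathcal V\oplus\mathcal V^{3\rho}$, in such a way that $\dot X$ and $\dot Y$ lie in the first summand. We call this the *main* summand and the others *auxiliary*. The decomposition into players is preserved, and $B$ acts on every summand as before.

Let $\Sigma_t$ be the closed semigroup generated by the matrices $e^{-B(t)P}$, where $P$ is symmetric, positive semidefinite, block diagonal across players, and satisfies $P\dot Y(t)=0$. Let $\mathcal M$ be the closure of the set of monodromy matrices of all gains in the enlarged system.

The set $\mathcal M$ contains every map obtained by following $S^0\oplus0$ and inserting elements of $\Sigma_t$ at finitely many times $t\in(0,T)$. To insert $e^{-B(t)P}$, add $\phi(\tau-t)\Pi(\tau)P\Pi(\tau)$ to the gain at time $\tau$. Here $\phi$ is a narrow nonnegative bump of integral $1$, extended periodically, and $\Pi=\bigoplus_i\Pi_i$ is taken in the enlarged space. A small multiple of the identity on the auxiliary summands makes the gain positive definite. Taking products and limits proves the assertion.

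Between insertions, the auxiliary state is constant. It can also be *reset to zero* in any unit interval, without affecting the main state. Indeed, when copy $k$ is at $0$, take $P$ to be $s$ times the identity on its auxiliary coordinates. By (R2), $e^{-sA}\to0$ as $s\to\infty$.

The absence of a potential now allows us to amplify auxiliary signals. Call a vector in $\mathbb R^d$ *full* if each player's block is nonzero.

**Lemma D.2.** *At every time $t$, there is a copy whose coordinate space $\mathcal Z\subset\mathcal V$ has the following property. For any nonzero $u\in\mathcal Z$ and any full $u'\in\mathcal Z$, some element of $\Sigma_t$, acting only on three given auxiliary summands, sends $(u,0,0)$ to $(u',0,0)$.*

*Proof.* Freeze $B=B(t)$. Consider a piecewise smooth path $\zeta(s)\in\mathcal V^3$ with $\zeta(0)=0$, and put $\eta(s)=\eta(0)-B\zeta(s)$. Call the path *feasible* if, on each closed smooth piece and for each $i$, either $\dot\zeta_i\equiv0$ or $\langle\eta_i,\dot\zeta_i\rangle>0$. Along a feasible path we have $\dot\eta=-BP(s)\eta$, with
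$$
P_i=0\qquad\text{or}\qquad P_i=\frac{\dot\zeta_i\dot\zeta_i^\top}{\langle\eta_i,\dot\zeta_i\rangle},
$$
respectively. The propagator of this equation belongs to $\Sigma_t$. It thus suffices to find a feasible path joining the two states.

Choose a copy so close to $0$ that its Jacobian $A'$ is invertible and satisfies (R3). If $u$ is not full, there are $i,j$ with $u_i=0$, $u_j\ne0$ and $A'_{ij}\ne0$. Move $\zeta_j$ slightly in a direction $q$ with $\langle u_j,q\rangle>0$ and $A'_{ij}q\ne0$. This is feasible and enlarges the set of nonzero blocks. So we may assume that $u$ is full.

By Lemma B.1(c) and Proposition B.4(d), there are $v,v'\in\mathcal V$ such that
$$
\kappa_i':=\langle v_i,(Bv')_i\rangle-\langle v_i',(Bv)_i\rangle>0\quad\text{for all }i.
$$
In the last two summands, let $\zeta=\varrho(s)z(s)$, where
$$
z(s)=(v\cos s+v'\sin s,\;-v\sin s+v'\cos s).
$$
These summands contribute
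$$
\kappa_i'\varrho^2-\big[\langle v_i,(Bv)_i\rangle+\langle v_i',(Bv')_i\rangle\big]\varrho\dot\varrho
$$
to $\langle\eta_i,\dot\zeta_i\rangle$. This is positive whenever $\varrho>0$ and $|\dot\varrho/\varrho|$ is small.

Fix a small $\tau>0$ and proceed in five stages.

1. In the first summand, move with $\dot\zeta=u$ for time $\tau$. This gives every player a strictly positive contribution. Meanwhile, move the other two summands linearly from $0$ to $\varrho_0z(0)$, with $\varrho_0>0$ small enough to keep the path feasible.
2. Spiral slowly outwards to a large radius.
3. Make one turn at that radius. Meanwhile, move the first summand of $\eta$ to $u'+\tau A'u'$, using the invertibility of $A'$. The terms $\kappa_i'\varrho^2$ dominate the cost of this move.
4. Spiral slowly inwards to a sufficiently small radius.
5. In the first summand, move with $\dot\zeta=u'$ for time $\tau$, while returning the other two summands linearly to $0$. This is feasible for the same reason as stage 1.

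The final state is $(u',0,0)$. ∎

**Proof of Theorem 4.2.** Section 4.2 shows that all empirical distributions of cycles lie in $\mathcal N$. Given $\mu\in\mathcal N$, take the enlarged curve constructed above. We claim that $M_0\oplus0\in\mathcal M$.

If $v$ belongs to one player's coordinates and is orthogonal to $\dot Y(t)$, the choice $P=vv^\top$ gives the insertion
$$
\eta\mapsto\eta-\varphi(\langle v,Bv\rangle)\,\langle v,\eta\rangle\,Bv,\qquad\varphi(\sigma)=\int_0^1e^{-s\sigma}\,ds>0 .\tag{D.3}
$$
Reserve three auxiliary summands for each $r$. In the first of them, let $\mathcal Z_r$ be the space given by Lemma D.2 at time $s_r$. Choose nonzero $q_r,q_r'\in\mathcal Z_r$ in the blocks of players $i_r$ and $j_r$, respectively. Then choose a full vector $u_r'\in\mathcal Z_r$ with
$$
\varphi\big(\langle q_r',B(t_r)q_r'\rangle\big)\,\langle q_r',u_r'\rangle=-1 .
$$
For small $\varepsilon>0$, perform the following operations. All errors are uniform over initial states of norm $1$.

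1. During $[1,2]$, reset the auxiliary state.
2. At time $s_r$, apply (D.3) with $v=\varepsilon p_r+q_r$, where $p_r$ lies in the main summand. Let $y_r$ be the inner product of $p_r$ with the current main state. The main state changes by $O(\varepsilon^2)$. The state in $\mathcal Z_r$ becomes $y_ru_r$, where $u_r$ is a nonzero multiple of $B(s_r)q_r\ne0$ that does not depend on the initial state.
3. Immediately afterwards, use Lemma D.2 to send $u_r$ to $u_r'/\varepsilon$. By linearity, the stored state is now $y_ru_r'/\varepsilon$.
4. At time $t_r$, apply (D.3) with $v=\varepsilon p_r'+q_r'$. The main state changes by $y_rB(t_r)p_r'+O(\varepsilon^2)$.
5. During $[7,8]$, reset the auxiliary state again.

Every $s_r$ precedes every $t_{r'}$. Comparison with (D.2) therefore shows that the resulting element of $\mathcal M$ is $(M_0+O(\varepsilon^2))\oplus0$. Letting $\varepsilon\to0$ proves the claim.

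The matrix $M_0\oplus0$ has a simple eigenvalue $1$, and all its other eigenvalues are $0$. By continuity of the spectrum, some gain has all its nontrivial Floquet multipliers inside the unit disk. Lemma C.1 realizes this gain by smooth DGFs, for which $X$ is a stable cycle. By Proposition B.4(c), all copies share an empirical distribution as close to $\mu$ as desired. Finally, $\nabla h(X(0))=Y(0)=0$, so the cycle passes through the minimizer of $h$. ∎

**Proof of Corollary 4.3.** By Lemma B.1(a), the origin is interior to the convex hull of the bounded set $(g,R)(\mathcal X)$. Hence there is $\alpha\in(0,\frac12)$ such that, for every $x\in\mathcal X$, some probability measure $\mu'$ satisfies $2\alpha\delta_x+(1-2\alpha)\mu'\in\mathcal N$. Apply Theorem 4.2 to this measure. Since the mass of an open set is weakly lower semicontinuous, the claim follows. ∎
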